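# With a Fixed Hessian and Non-Increasing Steps, Stochastic Low-Rank Newton Descent Can Square the Iteration Count of SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Low-Rank Newton Descent (SLND) multiplies each stochastic gradient by a rank-$k$ inverse of the Hessian. It was proposed as a faster and more accurate substitute for Stochastic Gradient Descent (SGD). We determine its worst-case cost when the Hessian is computed once and the data lie in the unit ball with margin $\gamma$. On such data SGD reaches error $\varepsilon$ with $O(1/(\gamma^2\varepsilon))$ iterations and labels.

For small $\gamma,\varepsilon$ with $\varepsilon\ge e^{-c/\gamma^2}$, we construct a training set on which SLND with the exact Hessian needs $\Omega(1/(\gamma^4\varepsilon^2))$ iterations. This holds for every rank, calibrated loss and non-increasing step schedule, and it is tight for the logistic and calibrated Hinge losses.

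We also show that any learner which sees the inputs only through the rank-$k$ inverse needs $\Omega(1/(\gamma^2\varepsilon^2))$ labels in the worst case, even if the rank is chosen in hindsight. This second bound is also tight. It assumes that the Hessian uses at least half of the sample, and loses at most a logarithm otherwise.

## 1 Introduction

SGD is the usual way to train linear classifiers on large data sets. To accelerate it, the SLND algorithm of [1] inverts the Hessian on its top $k$ eigenvectors and discards the other directions. The truncation also takes the place of a regularizer. The experiments of [1] show an order of magnitude gain over SGD, together with better accuracy. We ask how much of this advantage can be guaranteed.

Recent theory is encouraging. In least squares regression, tuned spectral truncation is within a constant factor of ridge regression for fixed designs [2]. It is within a constant factor of every monotone spectral filter for Gaussian designs with bounded signal-to-noise ratio [3]. For strongly convex risks, the analysis of preconditioned SGD in [4] identifies the inverse Hessian as the best choice.

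The closest negative results concern whitening. Wadia et al. [5] show that it discards information, and can prevent generalization when the dimension exceeds the sample size. Lower bounds for rotation invariant learners [6, 7, 8] also grow with the dimension. These results do not settle the case of SLND, which can lower the dimension by tuning $k$. To our knowledge, no earlier lower bound on separable data survives this tuning.

Our contributions are the following, for a Hessian computed once and data with margin $\gamma$.

(i) We give one training set on which SLND with the exact Hessian needs $\Omega(1/(\gamma^4\varepsilon^2))$ iterations for all ranks, calibrated losses and non-increasing steps, even with averaging. Here $\gamma,\varepsilon$ are small and $\varepsilon\ge e^{-c/\gamma^2}$. The bound is the square of the guarantee for SGD.

(ii) We give one distribution on which every learner built on the rank-$k$ inverse has error $\Omega(1/(\gamma\sqrt m))$ from $m\ge C/\gamma^2$ labels, against $O(1/(\gamma^2m))$ for SGD. If the Hessian may use fewer than $m/2$ examples, the bound is divided by $\sqrt{1+\gamma^2\ln m}$.

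(iii) We prove upper bounds matching $1/(\gamma^4\varepsilon^2)$ and $1/(\gamma\sqrt m)$ up to absolute constants.

Section 2 fixes the setting and Section 3 the algorithms. Section 4 describes the two hard instances. Section 5 states the bounds and proves the upper ones, and Section 6 concludes. The lower bounds are proved in the Appendix.

## 2 Calibrated risks and margins

One-versus-rest training treats each class separately, so we consider labels $y\in\{-1,+1\}$ and write $z=yx$. A distribution has *margin* $\gamma$ if, for some unit vector $u$,
$$\|x\|\le 1\quad\text{and}\quad u^\top z\ge\gamma\qquad\text{almost surely.}$$
A training set, possibly with repetitions, is identified with its uniform distribution. The error of a linear classifier is $\mathrm{err}(w)=\Pr(w^\top z\le0)$.

A calibrated loss in the sense of [1] has the form $F(a)=-a+\int f$, with $f$ increasing, $[0,1]$-valued and symmetric about $(0,1/2)$. We use only the following properties of $g=-F'$:
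$$g\text{ is non-increasing},\qquad 0\le g\le1,\qquad g(0)=1/2 .$$
The two losses used in [1] are the logistic loss $\ln(1+e^{-a})$ and the calibrated Hinge loss $\max\{0,-a\}-\ln(2+|a|)$. Both also satisfy
$$a\,g(a)\le1\quad\text{for all }a. \tag{1}$$

The letters $c,C$ denote positive absolute constants, which we have not optimized.

## 3 SLND and low-rank Newton learners

### 3.1 The update

Up to the factor $F''(0)$, the Hessian at $w_0=0$ over $m'$ examples is $H=\frac1{m'}\sum_{i\le m'}x_ix_i^\top$. The *exact* Hessian is $H=\mathbb E\,xx^\top$, which we denote by $m'=\infty$.

Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $H$, padded with zeros, and let $\phi_j$ be orthonormal eigenvectors. Ties are broken by a fixed rule that depends only on the eigenspace. Put
$$H^*=\sum_{j\le k,\ \lambda_j>0}\lambda_j^{-1}\phi_j\phi_j^\top .$$
SLND draws independent examples $z_0,z_1,\dots$ and iterates
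$$w_{t+1}=w_t+\eta_ta_tH^*z_t,\qquad a_t=g(w_t^\top z_t),\qquad w_0=0. \tag{2}$$
SGD is (2) with the identity in place of $H^*$.

### 3.2 A wider class of learners

The predictions of (2) depend on the inputs only through the products $x^\top H^*x'$. This suggests a definition that leaves the optimizer free.

Let $(x_i,y_i)_{i\ge0}$ be independent examples, where $x_0$ is the test point. A *low-rank Newton learner with $m$ labels* consists of a size $m'$, a rank $k$, and any rule, possibly randomized, that predicts $y_0$ from
$$y_1,\dots,y_m\qquad\text{and}\qquad(x_i^\top H^*x_j)_{i,j\ge0}.$$
Its error is the probability of a wrong prediction, given the other examples and its random seed.

The class contains SLND with any loss, steps, momentum and number of passes. It also contains PCA whitening followed by any rotation invariant classifier, linear or not.

### 3.3 Remarks

The convergence theorem of [1] rests on a Weak Separability Assumption about the trajectory, and its bound grows with the size of the training set. Our $\gamma$ is the geometric margin, which differs from the constant in that assumption, so there is no conflict.

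Both instances below have balanced labels, so the class balancing used in [1] does not remove the difficulty. We do not treat Hessians refreshed along the trajectory, or preconditioners that keep the discarded directions.

## 4 Hard instances

### 4.1 A training set that slows every rank

Fix $\delta=1/2000$ and a rational $p$ with $2\varepsilon/\delta<p\le3\varepsilon/\delta$. Put
$$s=\lfloor\delta^2/(9\gamma^2)\rfloor,\qquad\beta=s^{-1/2},\qquad\pi=(2+\delta)p .$$
The space has orthonormal vectors $f_1,f_2,e_1,\dots,e_s$ and $s$ further *noise* coordinates. Let $\xi$ be uniform on $\{\pm\beta\}^s$ in the noise coordinates, and let $b_1,\dots,b_s$ be distinct numbers in $[1/3,1/2]$. Draw $z$ from the table, and set $x=yz$ for an independent uniform sign $y$.

| Type | $z$ | Probability |
|---|---|---|
| A | $f_1$ | $0.98-\pi$ |
| B | $f_2$ | $0.02$ |
| P | $\beta(f_1+\delta^2f_2)+\xi/2$ | $p$ |
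| Q | $\beta(-f_1+\delta f_2)+\xi/2$ | $\delta p$ |
| E | $b_le_l+\xi/2$, with $l$ uniform | $p$ |

For small $\gamma,\varepsilon$ this is a finite training set in the unit ball, of size exponential in $s$. The vector $\frac\delta2f_1+f_2+\beta\sum_le_l$ has norm below $3/2$, and its inner product with every $z$ is at least $\beta\delta/2$. The margin is therefore at least $\beta\delta/3\ge\gamma$.

The cross terms of types P and Q cancel, so the exact Hessian is diagonal. In decreasing order, its entries are:

- $h_1\in[0.97,1]$ on $f_1$ and $h_2\ge0.02$ on $f_2$;
- $\pi/(4s)$ on each noise coordinate;
- the distinct values $pb_l^2/s$ on the $e_l$.

To classify type E, SLND must keep every noise coordinate, and $H^*$ then amplifies the noise. The noise makes type P keep triggering updates. These outweigh the updates of the rarer type Q, which stays misclassified.

### 4.2 A distribution that hides labels from every rank

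Let $\Lambda\ge1$ be a parameter and $c_0$ a small constant. For this instance put
$$s=\Big\lfloor\frac1{20\gamma^2}\Big\rfloor,\qquad G=\Big\lceil\sqrt{\frac m{s\Lambda}}\Big\rceil,\qquad K=Gs,\qquad p=\frac{c_0}{G\Lambda}.$$
Take orthonormal vectors $e_0,\dots,e_K,f_1,\dots,f_s$, and split $e_1,\dots,e_K$ into $G$ groups of size $s$. Now $\xi$ has independent entries $\pm s^{-1/2}$ on a uniformly chosen group and is zero elsewhere.

Let $L$ be the shear that fixes $e_0$ and the $f_l$, and maps $e_j$ to $e_j+e_0/(2\sqrt s)$ for $j\ge1$. Again $x=yz$ with an independent uniform sign $y$.

| Type | $z$ | Probability |
|---|---|---|
| common | $L(e_0+\xi)/2$ | $1-2p$ |
| hidden | $Le_j/2$, with $j\ge1$ uniform | $p$ |
| weak | $f_l/2$, with $l$ uniform | $p$ |

The $e_0$ coordinate of a common $z$ lies in $[1/4,3/4]$, and all points lie in the unit ball. The unit vector $(2e_0+s^{-1/2}\sum_lf_l)/\sqrt5$ has margin $1/\sqrt{20s}\ge\gamma$.

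A small rank erases the weak examples. A large rank undoes the shear, which is the only clue to the labels of unseen hidden examples.

## 5 Theoretical analysis

### 5.1 What a rank $k$ approximation preserves

Let $\Pi$ be the orthogonal projector onto the range of $H^*$. Let $\hat{\mathbb E}$ denote the average that defines $H$.

**Lemma 1.** *Under margin $\gamma$, the vector $w^\circ=(2/\gamma)\Pi u$ satisfies $\|w^\circ\|\le2/\gamma$ and*
$$\hat{\mathbb E}\,(1-z^\top w^\circ)_+\le\frac{\lambda_{k+1}}{\gamma^2}\le\frac1{\gamma^2(k+1)}.$$

**Proof.** Let $r=u-\Pi u$. Then $1-z^\top w^\circ\le-1+2r^\top z/\gamma\le(r^\top z)^2/\gamma^2$. Moreover $\hat{\mathbb E}(r^\top z)^2=r^\top Hr\le\lambda_{k+1}$, and $\operatorname{tr}H\le1$. ∎

### 5.2 Number of iterations

**Theorem 2.** *Let $\gamma\le c$ and $e^{-c/\gamma^2}\le\varepsilon\le c$. Run SLND with the exact Hessian on the training set of Section 4.1, with any calibrated loss, any rank and any steps $\eta_0\ge\eta_1\ge\dots>0$. Put*
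$$T=\big\lfloor c/(\gamma^4\varepsilon^2)\big\rfloor .$$
*With probability at least $0.9$, every nonnegative combination of $w_0,\dots,w_T$ has error greater than $\varepsilon$.*

The proof is in Section 7.1. The logistic risk is at least $\ln2$ times the error, so the theorem bounds that risk as well. The next result shows that both exponents are exact.

**Theorem 3.** *Take the logistic or calibrated Hinge loss, any distribution with margin $\gamma$, and $T\ge1$. For a suitable rank and constant step, SLND with the exact Hessian satisfies*
$$\frac1T\sum_{t<T}\mathbb E\,\mathrm{err}(w_t)\le\frac{14}{\gamma^2\sqrt T}.$$
*For SGD with a suitable constant step, the same average is at most $4/(\gamma^2T)$.*

**Proof.** We adapt the perceptron argument [9, 10].

Keep the eigenvalues above $\lambda=T^{-1/2}$. If there are none, then $\gamma^2\le u^\top Hu\le\lambda$ and the claim is trivial. Otherwise $z^\top H^*z\le\rho^2:=1/\lambda$. Write $\|w\|_H^2=w^\top Hw$, and put
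$$\eta=2T/\rho^2,\qquad a=\sum_{t<T}a_t,\qquad\ell=\sum_{t<T}(1-z_t^\top w^\circ)_+,\qquad W=\|w^\circ\|_H\le2/\gamma .$$
By (1), step $t$ increases $\|w_t\|_H^2$ by at most $2\eta+\eta^2\rho^2a_t$. Hence $\|w_T\|_H^2\le\eta^2\rho^2(1+a)$. We also have
$$w_T^\top Hw^\circ=\eta\sum_{t<T}a_tz_t^\top w^\circ\ge\eta(a-\ell).$$
Cauchy–Schwarz gives $a-\ell\le W\rho\sqrt{1+a}\le(W^2\rho^2+1+a)/2$, that is,
$$a\le2\ell+W^2\rho^2+1 .$$
Every mistake has $a_t\ge1/2$, and $\mathbb E\,\ell\le T\lambda/\gamma^2$ by Lemma 1. The average error is thus at most
$$\frac{4\lambda}{\gamma^2}+\frac8{\gamma^2\lambda T}+\frac2T\le\frac{14}{\gamma^2\sqrt T}.$$
For SGD, repeat the argument with the Euclidean norm, $w^\circ=u/\gamma$, $\rho=1$ and $\ell=0$. ∎

### 5.3 Number of labels

**Theorem 4.** *Let $\gamma\le1/5$, $m\ge C/\gamma^2$ and $\Lambda=1+\gamma^2\ln m$. Fix any list of at most $\exp(c\sqrt{m/\Lambda}/\gamma)$ low-rank Newton learners with $m$ labels. On the distribution of Section 4.2, with probability at least $0.9$, all of them have error at least*
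$$\frac c{\gamma\sqrt{m\Lambda}} .$$
*If every learner in the list has $m'\ge m/2$, the statement holds with $\Lambda=1$.*

The proof is in Section 7.2. For large $m$ the list can contain all pairs $k,m'\le m$, together with a polynomial grid of other parameters. An oracle that picks the best run afterwards therefore does not escape the bound.

Taking $m'=\infty$ and $m=T$ shows that (2) needs $\Omega(1/(\gamma^2\varepsilon^2))$ iterations in the worst case for all small $\varepsilon$, even with non-monotone steps.

The rate is attained by a sample-split form of the kernel projection machine [11]. Compute $H^*$ from the first $m'<m$ examples. Minimize $\sum_i(1-w^\top z_i)_+$ over the remaining examples, with $w$ in the range of $H^*$, and take the minimizer of least $\|w\|_H$. This is a low-rank Newton learner.

**Theorem 5.** *Under margin $\gamma$, this learner has expected error at most*
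$$\frac1{\gamma^2(k+1)}+\frac4{\gamma\sqrt{m'}}+\frac{2k}{m-m'+1}.$$
*For $m\ge4$, $m'=\lceil m/2\rceil$ and $k=\lfloor\sqrt m/(2\gamma)\rfloor$, this is at most $10/(\gamma\sqrt m)$.*

**Proof.** The Rademacher bound for linear classes [12, Ch. 26] states that
$$\mathbb E\sup_{\|w\|\le2/\gamma}(\mathbb E-\hat{\mathbb E})(1-w^\top z)_+\le\frac4{\gamma\sqrt{m'}}.$$
With Lemma 1, the expected Hinge risk of $w^\circ$ is at most the sum of the first two terms.

Now fix $H^*$ and use whitened coordinates $z_i^\circ$, of dimension at most $k$. Consider $N=m-m'+1$ fresh points, and let $\mathrm{OPT}$ be their minimal total Hinge loss. We count leave-one-out mistakes.

The dual linear program maximizes $\sum\alpha_i$ subject to $\sum\alpha_iz_i^\circ=0$ and $0\le\alpha_i\le1$. An optimal vertex has at most $k$ fractional coordinates, hence at most $\mathrm{OPT}+k$ nonzero ones.

By complementary slackness, the primal minimizers are the vectors $v$ with $v^\top z_i^\circ\ge1$, $=1$ or $\le1$, according as $\alpha_i$ is zero, fractional or one. By the optimality conditions and Carathéodory's theorem for cones, at most $k$ of these constraints determine the minimizer $\hat v$ of least norm.

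Delete a point that has $\alpha_i=0$ and is not among those $k$. The dual solution stays optimal, and $\hat v$ stays the minimizer of least norm. It classifies the deleted point correctly. So there are at most $\mathrm{OPT}+2k$ leave-one-out mistakes.

By exchangeability, the expected error is at most $(\mathbb E\,\mathrm{OPT}+2k)/N$. Finally, $\mathbb E\,\mathrm{OPT}/N$ is at most the Hinge risk of $w^\circ$. ∎

## 6 Conclusion

The advantage of SLND observed in [1] cannot be turned into a guarantee for all separable data. With a fixed exact Hessian and non-increasing steps, its worst-case iteration count for the two losses of [1] is $\Theta(1/(\gamma^4\varepsilon^2))$ in the range of Theorem 2. When the Hessian uses at least half of the sample, the best possible use of the same preconditioner needs $\Theta(1/(\gamma^2\varepsilon^2))$ labels. SGD needs $O(1/(\gamma^2\varepsilon))$ of each.

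These are worst-case statements, and the hard instances depend on $\gamma$ and on the target accuracy or sample size. For non-monotone steps, we leave open where the exponent of $1/\gamma$ in the iteration count lies between 2 and 4.

## 7 Appendix: proofs of the lower bounds

### 7.1 Proof of Theorem 2

Taking $c$ small makes $s$ large and $\pi$ small.

**• Small ranks.** If $k\le s+2$, all iterates are orthogonal to the $e_l$. By the symmetry of $\xi$, any combination of them errs on at least half of type E. Its error is then at least $p/2>\varepsilon$.

From now on $k\ge s+3$. Then $H^*$ is diagonal, and it inverts $H$ on $f_1$, $f_2$ and the noise coordinates.

**• A comparison inequality.** Let $X_t,Y_t\in[0,b]$ be adapted, with $X_tY_t=0$ and $3\,\mathbb E[X_t\mid\text{past}]\le\mathbb E[Y_t\mid\text{past}]$. By convexity,
$$e^{(X_t-Y_t)/b}\le1+(e-1)X_t/b-(1-e^{-1})Y_t/b .$$
So $\exp\big(\sum_{\tau<t}(X_\tau-Y_\tau)/b\big)$ is a supermartingale. By Ville's maximal inequality, with probability at least $1-e^{-5}>0.99$,
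$$\sum_{\tau<t}X_\tau\le\sum_{\tau<t}Y_\tau+5b\qquad\text{for all }t. \tag{3}$$

**• Decomposition of the iterate.** Let $\Sigma_{\rm A}$ be the sum of $\eta_\tau a_\tau$ over the steps $\tau<t$ of type A, and similarly for the other types. Call types P, Q and E *noisy*. Define
$$U_t=\frac{\Sigma_{\rm A}+\beta\Sigma_{\rm P}}{h_1},\qquad M_t=\frac{\beta\Sigma_{\rm Q}}{h_1},\qquad V_t=\frac{\Sigma_{\rm B}}{h_2},\qquad v_t=\sum_{\text{noisy }\tau<t}\eta_\tau a_\tau\xi_\tau .$$
The first three are non-decreasing in $t$. With $R=s/\pi$,
$$w_t^\top f_1=U_t-M_t,\qquad V_t\le w_t^\top f_2\le V_t+50\delta(U_t+M_t),\qquad w_t^\top\xi/2=R\,v_t^\top\xi. \tag{4}$$

With probability at least $0.97$ the first example has type A. We work on this event, on which $U_t\ge\eta_0/2$ for $t\ge1$. We shall prove that
$$V_t\le605\,U_t\quad\text{and}\quad M_t\le U_t/2\qquad\text{for all }t\le T. \tag{5}$$

By (4), this gives
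$$w_t^\top(-f_1+\delta f_2)\le\big(-\tfrac12+605\delta+75\delta^2\big)U_t\le0 .$$
The inequality passes to nonnegative combinations. By the symmetry of $\xi$, each of them errs on at least half of type Q, so its error is at least $\delta p/2>\varepsilon$. It remains to prove (5).

**• The bound on $V_t$.** If $V_t>U_t$, then $w_t^\top f_2\ge w_t^\top f_1$, and so $g(w_t^\top f_2)\le g(w_t^\top f_1)$. Hence (3) applies to
$$X_t=(V_{t+1}-V_t)\mathbf 1\{V_t>U_t\},\qquad Y_t=\frac{4\eta_ta_t}{h_1}\mathbf 1\{\text{type A}\},\qquad b=50\eta_0 .$$
At the last time $\tau<t$ with $V_\tau\le U_\tau$, we have $V_{\tau+1}\le U_t+50\eta_0$. All later increments are counted by $X$. Therefore
$$V_t\le5U_t+300\eta_0\le605\,U_t .$$

Let $S_t=\beta w_t^\top(f_1+\delta^2f_2)$ be the noiseless margin of type P. By (4) and the bound just proved, $S_t\le2\beta U_t$. Call time $t$ *active* if $R\beta\|v_t\|/2\ge S_t$. Then
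$$R\|v_t\|\ge4U_t\quad\Longrightarrow\quad t\text{ is active.} \tag{6}$$

**• Blocks and kicks.** At a noisy step put $\zeta_t=\xi_t^\top v_t/\|v_t\|$, using any fixed unit noise direction if $v_t=0$. Given the past, $\zeta_t/\beta$ is a Rademacher sum of variance one.

Call the step *favourable* if $-4\beta\le\zeta_t\le-\beta/2$. By the Paley–Zygmund and Hoeffding inequalities, this has probability at least $3/32-e^{-8}>0.09$, whatever the type. A favourable step has nonpositive margin, and hence $a_t\ge1/2$, in two cases:

- it has type E and its index $l$ has not been drawn before, so that $w_t^\top e_l=0$;
- it has type P and occurs at an active time.

Split the noisy steps into consecutive *blocks* of $q=\lfloor s/16\rfloor$ steps. Assign each time to the block of the first noisy step at or after it.

In the first block, a *kick* is a favourable step of type E with a new index. In later blocks, a kick is a favourable step of type P. Given the past, each noisy step is a kick with probability at least $0.09\cdot\frac{15}{16}/(2+\delta)>1/25$.

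By Azuma's inequality, a block has fewer than $q/50$ kicks with probability $e^{-\Omega(s)}$. Also $\mathbb E[e^{s\zeta_t^2/4}\mid\text{past}]\le\sqrt2$, so a block has $\sum\zeta_t^2>1/2$ with probability at most $2^{q/2}e^{-s/8}=e^{-\Omega(s)}$.

We have $\ln(T+1)\le4\ln(1/\gamma)+2c/\gamma^2$. For small $c$, a union bound shows that with probability at least $0.99$ neither failure occurs in the first $T+1$ blocks.

Finally, a noisy step has type Q with probability at most $\delta/2$. So with probability at least $1-13\delta$, no step of type Q precedes the first kick. We work on these events too.

**• The noise persists.** Suppose that $j$ kicks of one block precede a time $t\le T$, that all of them have $a_\tau\ge1/2$, and that $t$ lies in the same block or the next. We claim that
$$\|v_t\|^2\ge j\eta_t^2/64. \tag{7}$$

At every noisy step,
$$\|v_{\tau+1}\|^2=(1-\zeta_\tau^2)\|v_\tau\|^2+(\|v_\tau\|\zeta_\tau+\eta_\tau a_\tau)^2 .$$
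The product of the factors $1-\zeta_\tau^2$ over two blocks is at least $1/4$.

If $\|v_\tau\|>\eta_\tau\sqrt s/16$ at one of the $j$ kicks, then $\|v_t\|^2\ge s\eta_t^2/1024$. This gives (7), since $j\le s/16$.

Otherwise $\|v_\tau\|\,|\zeta_\tau|\le\eta_\tau/4$ at each of these kicks. Each then adds at least $\eta_\tau^2/16\ge\eta_t^2/16$, of which at least a quarter survives until time $t$. This gives (7) again.

**• The bound on $M_t$.** We divide the steps of type Q before time $t\le T$ into three classes.

*Active steps.* Take
$$X_t=(M_{t+1}-M_t)\mathbf 1\{t\text{ active}\},\qquad Y_t=\frac{\beta\eta_ta_t}{4h_1}\mathbf 1\{\text{type P}\},\qquad b=2\beta\eta_0 .$$
At an active time, the conditional mean of $X_t$ is at most $\delta p\beta\eta_t/h_1$. That of $Y_t$ is at least $0.09\,p\beta\eta_t/(8h_1)$. By (3), these steps contribute at most
$$U_t/4+10\beta\eta_0\le(1/4+20\beta)U_t .$$

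*Inactive steps in the first block.* Such a step $\tau$ follows a kick, so $\|v_\tau\|\ge\eta_\tau/8$ by (7). Then (6) forces $\eta_\tau<32U_\tau/R$. There are at most $s/16$ such steps, and each adds at most $2\beta\eta_\tau$. They contribute at most $4\pi\beta U_t$.

*Inactive steps in later blocks.* Call a time $\tau$ *early* if $\eta_\tau>1280\,\beta U_\tau/R$. Since $\eta$ is non-increasing and $U$ is non-decreasing, the early times form an initial segment.

We show by induction that every early time $\tau\le T$ outside the first block is active. The kicks of the preceding block are early. So they lie in the first block or occur at active times, and in both cases they have weight at least $1/2$. There are at least $q/50\ge s/1600$ of them. By (7), $\|v_\tau\|\ge\eta_\tau/(320\beta)$. Hence $R\|v_\tau\|\ge4U_\tau$, and $\tau$ is active by (6).

An inactive step in a later block is therefore not early, and it adds at most $2\beta\eta_\tau\le2560\,\pi U_t/s^2$. By Markov's inequality, with probability at least $1-\delta$ there are at most $pT$ steps of type Q before time $T$. Their contribution is then at most $U_t/8$, provided that
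$$T\le\frac{s^2}{20480\,\pi p}.$$
This holds for small $c$, because $s=\Theta(\gamma^{-2})$ and $p,\pi=\Theta(\varepsilon)$.

Adding the three classes gives $M_t\le(3/8+20\beta+4\pi\beta)U_t\le U_t/2$, which proves (5). The excluded events have total probability at most $0.03+0.02+0.01+14\delta<0.1$. ∎

### 7.2 Proof of Theorem 4

We use three known devices: sign symmetrization [6, 7], the linear invariance created by whitening [13], and rare unseen points [14]. The new step is to make them hold for all ranks and all Hessian subsamples at once.

Below, $C_0$ is a large constant. We then choose $c_0$ small and $C$ large. Since $s\ge1/(40\gamma^2)$ and $m\ge s\Lambda$,
$$p\ge\frac{c_0}{14\gamma\sqrt{m\Lambda}},\qquad K\ge\frac{\sqrt{m/\Lambda}}{7\gamma},\qquad mp\le c_0K. \tag{8}$$

Put $m_0=\lfloor s/(200p)\rfloor$ for the general statement, and $m_0=\lceil m/2\rceil$ for the statement with $\Lambda=1$. In both cases
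$$m_0\ge C_0G(s+\ln G). \tag{9}$$
In the first case this follows from $s\Lambda\ge(s+\ln G)/40$. In the second it follows from $m\ge sG^2/4$ and $G\ge\sqrt{20C}$.

**• Hidden signs.** Draw $(\tilde x_i,\tilde y_i)$ from the distribution of Section 4.2 with $L$ replaced by the identity. Independently, draw uniform signs $\sigma_1,\dots,\sigma_K$. Let $J_\sigma$ multiply $e_j$ by $\sigma_j$ for $j\ge1$ and fix the other basis vectors.

Set $x_i=LJ_\sigma\tilde x_i$. Set $y_i=\sigma_j\tilde y_i$ for a hidden example of index $j$, and $y_i=\tilde y_i$ otherwise. For every value of $\sigma$, the pairs $(x_i,y_i)$ are independent with the distribution of Section 4.2.

The Hessian splits into a block $H_e$ on the span of $e_0,\dots,e_K$ and a diagonal block $H_f$ on the $f_l$. The block $H_f$ does not depend on $\sigma$.

**• A good event.** There is an event of probability at least $0.97$, independent of $\sigma$, on which the following hold.

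(a) For every $m'\ge m_0$ and every $\sigma$, $H_e\succeq I/(128K)$.

(b) For every $m'$, the fraction of weak examples among the first $m'$ is at most $100p$.

(c) At least $K/2$ indices $j$ have no hidden example among the $m$ labelled ones.

Property (b) fails with probability at most $0.01$, by Doob's maximal inequality for the reversed martingale of sample means. Property (c) fails with probability at most $2c_0$, by (8) and Markov's inequality.

For (a) we use [15, Theorem 4.6.1]: an $N\times d$ matrix of independent signs has least singular value at least $\sqrt N-C'(\sqrt d+t)$ with probability at least $1-2e^{-t^2}$, where $C'$ is absolute.

Let $n=2^im_0$ with $i\ge0$. Except with probability $e^{-\Omega(n/G)}$, a given group receives $N\ge n/(4G)$ of the common examples among the first $n$. On $e_0$ and that group, their vectors $\tilde y\,(1,\sqrt s\,\xi)$ are uniform on $\{\pm1\}^{s+1}$. By the cited theorem and (9), their outer products sum to at least $(N/2)I$, except with probability $2e^{-\Omega(n/G)}$. By (9), these failure probabilities sum to at most $0.01$ over all groups and all $i$.

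Sum over the groups, and round $m'$ down to the nearest such $n$. For all $m'\ge m_0$ and $(r_0,r)\in\mathbb R\times\mathbb R^K$, we obtain
$$\frac1{m'}\sum_{i\le m'}\big((r_0,r)^\top\tilde x_i\big)^2\ge\frac1{64}\Big(r_0^2+\frac{\|r\|^2}K\Big).$$
Given $v$ in the span of $e_0,\dots,e_K$, apply this to $(r_0,r)=J_\sigma L^\top v$. We have
$$\|v\|^2\le r_0^2\Big(1+\frac K{2s}\Big)+2\|r\|^2\le2K\Big(r_0^2+\frac{\|r\|^2}K\Big),$$
which proves (a). The case $m'=\infty$ follows by taking limits.

**• Small ranks or small subsamples.** Fix a realization of the $(\tilde x_i,\tilde y_i)_{i\ge1}$ in the good event, and fix a learner.

If $m'<m_0$, which is possible only in the general statement, then (b) leaves at most $s/2$ weak examples in the Hessian. At least half of the diagonal entries of $H_f$ are then zero.

If $m'\ge m_0$, then (b) gives $\operatorname{tr}H_f\le25p$. So at least half of its diagonal entries are at most $50p/s<1/(128K)$. Let $k_0$ be the number of eigenvalues of $H$ that are at least $1/(128K)$. By (a), $k_0$ does not depend on $\sigma$.

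Thus, if $m'<m_0$ or $k\le k_0$, we have $H^*f_l=0$ for at least half of the $l$. For these $l$, the test points $\pm f_l/2$ look identical to the learner and carry opposite labels. Its error is at least $p/4$.

**• Large ranks.** Suppose that $m'\ge m_0$ and $k>k_0$. Then $H^*$ equals $H_e^{-1}$ on the first block, and its second block does not depend on $\sigma$.

The products $x^\top H_e^{-1}x'$ are unchanged when one invertible map is applied to all the inputs of the first block. Hence none of the products $x_i^\top H^*x_j$ depends on $\sigma$.

Condition also on the $m$ labels and on the learner's seed. Its predictions at $\tilde x_0=\pm e_j/2$ are now fixed. The signs $\sigma_j$ of the indices in (c) are still independent and uniform. So the learner's error rates on these indices are independent variables in $[0,1]$ with mean $1/2$.

By Hoeffding's inequality, their sum is at least $K/8$, except with probability $e^{-K/16}$. Each index has mass $p/K$, so the error is then at least $p/8$.

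**• Union bound.** By (8), the list has at most $e^{K/32}$ members for small $c$, and $K$ is large when $C$ is. With probability at least $0.97-e^{-K/32}\ge0.9$, every learner in the list has error at least $p/8$. The first inequality of (8) completes the proof. ∎
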